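\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{Pr}}
\newcommand{\rsh}{\mathsf{RSH}}
\newcommand{\lkp}{\mathsf{LkP}}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\Haus}{\mathsf{Haus}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\opto}{\mathsf{OptOr}}
\newcommand{\Sep}{\mathsf{Sep}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}

\title{The Sharp Random Separating Hyperplane Theorem\\ and Optimal Learning of Polytopes}
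\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Random Separating Hyperplane theorem ($\rsh$) of Bhattacharyya, Kannan and Kumar concerns a point at distance $\delta$ from a polytope of unit diameter with $k$ vertices in $\R^m$. It says that a random direction separates the two, with a margin, with probability at least $\frac1{40}k^{-10/\delta^2}$. We find the exact worst case. For every $k$, every $m\ge k$, every $\delta$ and every margin smaller than $\delta$, the probability is minimized by a regular simplex with the point directly above its centroid, and by no other configuration. For fixed $\delta$ and margin $\kappa\sqrt{(\ln k)/m}$, the worst-case probability is $k^{-(1+\kappa)^2/(2\delta^2)+o(1)}$ as soon as $m/\ln k\to\infty$. This settles their question about the dependence on $\delta$.

We then turn to learning. We determine the exponent in the number of optimization queries needed to learn a polytope in Hausdorff distance, and show that adaptive queries do not improve it. Finally, we recover the vertices of a $\delta$-well-separated latent polytope in polynomial time, where the previous algorithm took $k^{O(1/\delta^2)}$ queries. Our algorithm tolerates perturbations that are larger by a factor of order $\sqrt k$, and this tolerance is optimal up to a constant.
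\end{abstract}

\section{Introduction}
A point outside a closed convex set can be separated from it by a hyperplane. Bhattacharyya, Kannan and Kumar~\cite{BKK} showed that when the set is a polytope with few vertices, a random normal direction has a fair chance of working. They made this the basis of algorithms for learning polytopes from oracles and from data.

Our main contribution is the optimal form of their theorem, together with its equality case. We also give two algorithmic results: tight query bounds for learning from an oracle, and a polynomial time algorithm with optimal noise tolerance for learning from data.

\subsection{The Sharp Random Separating Hyperplane Theorem}
Let $u$ be a standard Gaussian vector in $\R^m$. For a compact convex set $K$, a point $a$ and a margin $\tau\ge0$, write
\[
\Sep(K,a,\tau):=\prob\Big[u\cdot a-\max_{y\in K}u\cdot y\ \ge\ \tau|u|\Big].
\]
Suppose $K$ is a polytope with $k$ vertices, scaled to have diameter $1$, and $\dist(a,K)\ge\delta$ with $\delta\le1$. Theorem~4.1 of~\cite{BKK} states that
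\begin{equation}\label{eq:old}
\Sep(K,a,\tau_0)\ge\frac1{40}\,k^{-10/\delta^2},\qquad\text{where }\ \tau_0:=\frac{\delta\sqrt{\ln k}}{\sqrt{\ln k}+4\delta\sqrt m}.
\end{equation}
The first open problem of that paper asks whether the exponential dependence on $1/\delta$ can be improved. We identify the least possible value of $\Sep(K,a,\tau)$ for every margin (see Theorem~\ref{thm:main} for the formula).

\begin{theorem}[Sharp $\rsh$: Informal version]
Let $m\ge k\ge2$ and $0\le\tau<\delta$. Among all pairs $(K,a)$ as above, $\Sep(K,a,\tau)$ is smallest exactly when $K$ is a regular simplex and $a$ lies at height $\delta$ directly above its centroid.
\end{theorem}

The proof also gives a closed-form bound in every dimension $m\ge2$ (Theorem~\ref{thm:explicit}). With $\tail$ denoting the standard Gaussian tail,
\[
\Sep(K,a,\tau)\ \ge\ \tail\left(\frac{\sqrt{\ln k}+\tau\sqrt{m-1}}{\sqrt{\delta^2-\tau^2}}\right).
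\]
Corollary~\ref{cor:exp} makes the comparison with~\eqref{eq:old} explicit. The event in~\eqref{eq:old} always has probability at least $\frac1{10}k^{-1/\delta^2}$. For fixed $\delta$ and $m/\ln k\to\infty$, the worst-case probability at margin $\kappa\sqrt{(\ln k)/m}$ is
\[
k^{-(1+\kappa)^2/(2\delta^2)+o(1)}.
\]
In particular, an exponent of order $1/\delta^2$ is necessary even at margin zero.

\paragraph{Ideas in the proof.}
Let $b$ be the point of $K$ nearest to $a$, and project $K-b$ orthogonally to $a-b$. The problem becomes one about the Gaussian maximum $\max_{y\in L}g\cdot y$ over the projection $L$. A recent theorem of Mulgund~\cite{Mul2} says that among \emph{unit} vectors, the vertices of a regular simplex give the stochastically largest Gaussian maximum. Two obstacles prevent us from applying it directly.

First, $b$ can be anywhere in $K$, so the vertices of $L$ have unequal lengths. Stochastic domination is then false (Example~1 in the Appendix). We prove an integrated comparison instead, by moving the origin to a different point for each threshold.

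Second, the margin $\tau|u|$ is correlated with the maximum. We remove this dependence by an exact identity, which writes the probability as the integral of a distribution function against a \emph{decreasing} weight. The integrated comparison applies to precisely such integrals.

\subsection{Learning from Optimization Oracles}
We write $\Delta(K)$ for the diameter of $K$. The next definition is from~\cite{BKK}.

\begin{defn}
Given a unit vector $u\in\R^d$, an $\opto_\varepsilon(K)$ oracle answers with a point $x$ such that $\dist(x,K)\le\varepsilon\Delta(K)$ and $u\cdot x\ge\max_{y\in K}u\cdot y-\varepsilon\Delta(K)$. In the \emph{Hausdorff problem}, we use such an oracle to find polynomially many points whose convex hull is within Hausdorff distance $\delta\Delta(K)$ of $K$.
\end{defn}

The Random Probes algorithm of~\cite{BKK} queries independent random directions and returns all the answers. The bound given there is $k^{10+c/\delta^2}$ queries when $\varepsilon<\delta/(c\sqrt d)$, for a large constant $c$. We find the exact exponent, and allow a larger oracle error (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

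\begin{theorem}[Query Complexity (Informal)]
Fix $\delta<1/\sqrt2$ and $\kappa\ge0$. Let $d/\ln k\to\infty$ and $\varepsilon=\kappa\sqrt{(\ln k)/d}$. Random Probes solves the Hausdorff problem with $k^{(1+2\kappa)^2/(2\delta^2)+o(1)}$ queries. If also $d=k^{o(1)}$, no randomized adaptive algorithm has a smaller exponent.
\end{theorem}

\subsection{Learning Latent Polytopes}\label{sec:introlkp}
In the latent $k$-polytope problem ($\lkp$)~\cite{BK,BKK}, the columns of a hidden $d\times n$ matrix $\bP$ lie in a polytope $K$ with $k$ vertices. We observe a perturbed matrix $\bA$. Put $\sigma_0:=\|\bA-\bP\|/\sqrt n$, where $\|\cdot\|$ is the spectral norm. The model requires that, for a known $w_0\in(0,1]$ and every vertex $v$ of $K$,
\begin{equation}\label{eq:cluster}
C_v:=\{j:|P_{\cdot,j}-v|\le\sigma_0/\sqrt{w_0}\}\quad\text{has at least }w_0n\text{ elements}.
\end{equation}
The polytope is \emph{$\delta$-well-separated} if every vertex has distance at least $\delta\Delta(K)$ from the convex hull of the others. For such polytopes, Theorem~8.1 of~\cite{BKK} finds all vertices to within $\delta\Delta(K)/5$. It makes $k^{O(1/\delta^2)}$ random probes, and it needs $\sigma_0\le c\,\delta^2\Delta(K)\sqrt{w_0}/\sqrt k$ for a small constant $c$.

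Since $\rsh$ is now tight, a further improvement of it cannot remove the exponential cost. We remove it by working with the data directly (Theorem~\ref{thm:lkp}).

\begin{theorem}[Latent Polytopes (Informal)]
If $\sigma_0\le\delta^2\Delta(K)\sqrt{w_0}/500$, a deterministic algorithm finds all vertices to within $\delta\Delta(K)/5$. Its running time is a polynomial whose degree does not depend on $\delta$ or $k$. The condition on $\sigma_0$ is optimal up to the constant.
\end{theorem}

\subsection{Related Work}
To our knowledge, \eqref{eq:old} is the best bound previously stated in terms of $k$ and $\delta$. Dirksen, Genzel, Jacques and Stollenwerk~\cite{DGJS} bound the probability that a random affine hyperplane separates two sets in terms of Gaussian width. Theorem~\ref{thm:explicit} is a bound of this kind with the sharp leading constant. At margin zero, our extremal value is an orthant probability of equicorrelated Gaussians. Such probabilities have been studied for a long time; see~\cite{RR} for their asymptotics.

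Mulgund resolved the Weak Simplex Conjecture~\cite{Mul1}. He then proved the comparison quoted below as Theorem~\ref{thm:mul}~\cite{Mul2}, which had been conjectured by Balitskiy, Karasev and Tsigler. Jin, Li, Tan and Wang~\cite{JLTW} gave a second proof by solving the corresponding problem for congruent spherical caps. Their results include a volume inequality for spherical simplices with a given inball, which is closely related to the case $\tau=0$ of our theorem. For $\tau>0$, the separating directions form an intersection of caps whose radii are in general different, and these results do not apply as they stand. We use Theorem~\ref{thm:mul} for the exact result only. The explicit bounds, the exponents and the algorithms do not depend on it.

Several of our steps adapt known ideas. The decomposition along $a-b$ is from~\cite{BKK}. A tangent inequality for Gaussian measure as a function of facet offsets appears in~\cite{Mul2}, and minimizing over translates to obtain a centered set is the idea behind the Santal\'o point. Theorem~\ref{thm:upper} uses a perceptron-type argument, as do~\cite{BHR,BKK}.

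Algorithms for latent simplices~\cite{BK,BBKWZ} need affinely independent vertices, and their error bounds carry factors polynomial in $k$. Our convex program combines the subset smoothing of~\cite{BK} with the spectral-norm reconstruction of Steinhardt, Charikar and Valiant~\cite{SCV}. Our pruning rule is a variant of the robust loner test of~\cite{AGKM} and the soft convex hull of~\cite{BKK}.

\section{Preliminaries}
We write $\CH$ for convex hull, $\Haus$ for Hausdorff distance and $B_d$ for the unit ball of $\R^d$. Standard Gaussian measure is $\gamma$, and $g$ is a vector with this law. The one-dimensional density and upper tail are $\varphi$ and $\tail$. The variable $\chi_N$ has the law of $|g|$ in $\R^N$.

For a compact convex set $L$, let $h_L(x):=\max_{y\in L}x\cdot y$. The Gaussian width $\omega(L):=\E\,h_L(g)$ is invariant under translation. It does not increase under orthogonal projection or under passing to a subset. If $0\in L$, then $h_L\ge0$, and for $s\ge0$ we put
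\[
F_L(s):=\prob[h_L(g)\le s],\qquad G_L(s):=\int_0^sF_L(t)\,dt=\E\,(s-h_L(g))_+ .
\]
Let $S_k$ be a regular simplex with $k$ vertices, unit edges and centroid $0$. Its circumradius is $R_k:=\sqrt{(k-1)/(2k)}$. We abbreviate $F_{S_k}$ and $G_{S_k}$ to $F_k$ and $G_k$. If $Z_1,\dots,Z_k$ are independent standard Gaussians with average $\bar Z$, then
\[
F_k(s)=\prob\big[\max_i(Z_i-\bar Z)\le\sqrt2\,s\big].
\]

\begin{fact}[Jung's theorem]\label{f:jung}
A polytope $K$ with at most $k$ vertices and diameter at most $1$ lies in a ball of radius $R_k$. Hence $\omega(K)\le R_k\sqrt{2\ln k}\le\sqrt{\ln k}$.
\end{fact}

\begin{fact}[Standard estimates; see~\cite{Ball,Ver}]\label{f:tails}
Let $t\ge0$. Let $\theta$ be a uniform unit vector and $v$ a fixed unit vector in $\R^d$. For an absolute constant $c>0$,
\[
\tfrac12e^{-t^2/2-t\sqrt{2/\pi}}\le\tail(t)\le e^{-t^2/2},\qquad
\prob[\theta\cdot v\ge t]\le e^{-dt^2/2},\qquad
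\prob\big[|\chi_d-\sqrt d|\ge t\big]\le2e^{-ct^2}.
\]
\end{fact}
The first inequality is Jensen's inequality applied to $\tail(t)=\frac12e^{-t^2/2}\,\E e^{-t\chi_1}$.

\begin{theorem}[{Mulgund~\cite[Theorem 1.1]{Mul2}; see also~\cite[Corollary 4.1]{JLTW}}]\label{thm:mul}
Let $k\ge2$, let $y_1,\dots,y_k$ be unit vectors, and let $t>0$. Then
\[
\prob\big[\max_i g\cdot y_i\le t\big]\ge F_k(R_kt),
\]
with equality if and only if $y_i\cdot y_j=-1/(k-1)$ for all $i\ne j$.
\end{theorem}

The paper proceeds as follows. Section~\ref{sec:comp} proves the integrated comparison, and Section~\ref{sec:rsh} deduces the sharp $\rsh$ theorem. Section~\ref{sec:haus} treats the Hausdorff problem and Section~\ref{sec:lkp} treats latent polytopes. Section~\ref{sec:open} lists open problems. The examples used for the lower bounds are in the Appendix.

\section{Comparing a Polytope with the Regular Simplex}\label{sec:comp}
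In this section we show that $S_k$ minimizes $G_L$, wherever the origin lies in $L$.

\begin{theorem}\label{thm:comp}
Let $k\ge2$, and let $L=\CH(\zeta_1,\dots,\zeta_k)\subset\R^N$. Suppose $0\in L$ and $L$ lies in some ball of radius $R_k$, with arbitrary center. Then $G_L(s)\ge G_k(s)$ for all $s>0$. If equality holds for all $s>0$, then the $\zeta_i$ are the vertices of a regular simplex with unit edges and centroid $0$.
\end{theorem}

We first show that the pointwise comparison does hold under a centering condition.

\begin{lemma}\label{lem:center}
Let $z_1,\dots,z_k\in\R^N$ lie in a ball of radius $R_k$, and let $s>0$. Suppose that the set $C:=\{x:x\cdot z_i\le s\ \forall i\}$ satisfies $\int_Cx\,d\gamma=0$. Then $\gamma(C)\ge F_k(s)$. If equality holds, the $z_i$ are the vertices of a regular simplex with unit edges and centroid $0$.
\end{lemma}

\begin{proof}
For $t\in(0,\infty)^k$, define
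\[
C(t):=\{x:x\cdot z_i\le t_i\ \forall i\},\qquad \Lambda(t):=\ln\gamma(C(t)).
\]
The function $\Lambda$ is finite and nondecreasing in each coordinate. It is also concave, because $\gamma$ is log-concave~\cite{Pre} and $\lambda C(t)+(1-\lambda)C(t')\subseteq C(\lambda t+(1-\lambda)t')$. So it has a supergradient $p\ge0$ at $(s,\dots,s)$:
\begin{equation}\label{eq:tangent}
\Lambda(t)\le\ln\gamma(C)+\sum_ip_i(t_i-s)\qquad\text{for all }t\in(0,\infty)^k.
\end{equation}

\begin{claim}\label{cl:balance}
$\sum_ip_i|z_i|^2\le R_k^2\sum_ip_i$.
\end{claim}
\begin{proof}
For a small vector $y$, the choice $t_i=s+y\cdot z_i$ gives $C(t)=C+y$. By~\eqref{eq:tangent},
\[
\ln\gamma(C+y)\le\ln\gamma(C)+y\cdot\sum_ip_iz_i .
\]
The left side is differentiable in $y$, and its gradient at $0$ is $-\gamma(C)^{-1}\int_Cx\,d\gamma=0$. Hence $\sum_ip_iz_i=0$. If $z_0$ is the center of the given ball, it follows that
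\[
\sum_ip_i|z_i|^2=\sum_ip_i|z_i-z_0|^2-|z_0|^2\sum_ip_i\le R_k^2\sum_ip_i .\qedhere
\]
\end{proof}

Now take $t_i:=\frac s2\big(1+|z_i|^2/R_k^2\big)$. By Claim~\ref{cl:balance}, $\sum_ip_i(t_i-s)\le0$, so~\eqref{eq:tangent} gives $\gamma(C)\ge\gamma(C(t))$.

Choose unit vectors $y_i$ with $z_i=|z_i|y_i$. Since $t_i\ge s|z_i|/R_k$, the set $C(t)$ contains $T:=\{x:x\cdot y_i\le s/R_k\ \forall i\}$. By Theorem~\ref{thm:mul},
\[
\gamma(C)\ge\gamma(C(t))\ge\gamma(T)\ge F_k(s).
\]

Suppose equality holds throughout. Then $y_i\cdot y_j=-1/(k-1)$ for $i\ne j$. If $|z_i|\ne R_k$ for some $i$, then $t_i>s|z_i|/R_k$. In that case $(s/R_k)y_i$ is an interior point of $C(t)$ and a boundary point of $T$, so $\gamma(C(t))>\gamma(T)$. This contradiction shows that $|z_i|=R_k$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
For $s>0$ and $b\in\R^N$, define
\[
G(s,b):=\E\,\big(s+b\cdot g-h_L(g)\big)_+,\qquad C_{s,b}:=\{x:x\cdot(\zeta_i-b)\le s\ \forall i\}.
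\]
The function $G$ is jointly convex. The set $\{x:h_L(x)-b\cdot x=s\}$ meets each ray from the origin at most once, so it has measure zero. By dominated convergence, $G$ is differentiable, with
\[
\partial_sG(s,b)=\gamma(C_{s,b}),\qquad\nabla_bG(s,b)=\int_{C_{s,b}}x\,d\gamma .
\]
Also $G(s,b)\ge|b|/\sqrt{2\pi}-\omega(L)$. Therefore the minimum $H(s):=\min_bG(s,b)$ is attained, and $H$ is nonnegative and convex on $(0,\infty)$.

Fix $s$ and any minimizer $b$. We have $H\le G(\cdot,b)$, with equality at $s$. So every subgradient of $H$ at $s$ equals $\partial_sG(s,b)$, and $H$ is differentiable at $s$. Since $\nabla_bG(s,b)=0$, Lemma~\ref{lem:center} applies to the points $z_i=\zeta_i-b$. Thus
\begin{equation}\label{eq:deriv}
H'(s)=\gamma(C_{s,b})\ge F_k(s).
\end{equation}
Integrate over $[s_0,s]$, use $H(s_0)\ge0$, and let $s_0\downarrow0$. This gives
\[
G_L(s)=G(s,0)\ge H(s)\ge G_k(s).
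\]

If $G_L=G_k$ identically, then $H=G_k$ and $b=0$ is a minimizer for every $s$. So~\eqref{eq:deriv} is an equality with $b=0$, and the equality case of Lemma~\ref{lem:center} finishes the proof.
\end{proof}

\section{The Sharp $\rsh$ Theorem}\label{sec:rsh}
Throughout this section $m\ge2$ and $0\le\tau<\delta$. We set
\[
N:=m-1,\qquad\beta:=\tau/\delta,\qquad\rho:=\sqrt{\delta^2-\tau^2},\qquad
\psi(s):=(1-\beta^2)^{N/2}\,\varphi(s)\,\E e^{-\beta s\chi_N}.
\]
Note that $0<\psi\le\varphi$ and $\psi'<0$ on $(0,\infty)$.

\begin{theorem}\label{thm:main}
Let $K\subset\R^m$ be a polytope with at most $k$ vertices and diameter $\Delta>0$, and let $\dist(a,K)\ge\delta\Delta$. For $u\sim N(0,I_m)$,
\[
\prob\Big[u\cdot a-\max_{y\in K}u\cdot y\ge\tau\Delta|u|\Big]\ \ge\ \int_0^\infty\psi(s)\,F_k(\rho s)\,ds .
\]
Equality holds if and only if $K$ is a regular simplex with $k$ vertices, and the vector from its centroid to $a$ is orthogonal to it and has length $\delta\Delta$. In particular, the bound is attained whenever $m\ge k$.
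\end{theorem}

We begin with two lemmas that hold for any nonempty compact convex $K$ with $\dist(a,K)\ge\delta$. Let $b$ be the point of $K$ nearest to $a$, and let $w:=(a-b)/|a-b|$. Let $L$ be the orthogonal projection of $K-b$ onto $w^\perp\cong\R^N$, so that $0\in L$. Write $u=\lambda w+z$ with $z\perp w$, and define the event
\[
\mathcal E:=\big[\,\delta\lambda-h_L(z)\ge\tau|u|\,\big].
\]

\begin{lemma}\label{lem:flat}
$\Sep(K,a,\tau)\ge\prob[\mathcal E]$. Equality holds if $K-b\subset w^\perp$ and $|a-b|=\delta$.
\end{lemma}
\begin{proof}
On $\mathcal E$ we have $\lambda\ge0$, because $h_L\ge0$. By the choice of $b$, every $y\in K$ satisfies $w\cdot(a-y)\ge|a-b|\ge\delta$. Hence, on $\mathcal E$,
\[
u\cdot(a-y)=\lambda\,w\cdot(a-y)-z\cdot(y-b)\ge\delta\lambda-h_L(z)\ge\tau|u|.
\]
Under the two extra conditions, $\min_{y\in K}u\cdot(a-y)=\delta\lambda-h_L(z)$ for every $u$.
\end{proof}

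The next identity disposes of the term $|u|$.

\begin{lemma}\label{lem:mix}
$\displaystyle\prob[\mathcal E]=\int_0^\infty\psi(s)F_L(\rho s)\,ds$.
\end{lemma}
\begin{proof}
Let $\theta:=z/|z|$, and let $\alpha\in(0,\pi)$ be the angle between $u$ and $w$. These are independent. The vector $\theta$ is uniform on the unit sphere of $w^\perp$, and $\alpha$ has density $c_N\sin^{N-1}\alpha$, where
$c_N:=\Gamma(\frac{N+1}2)/\big(\sqrt\pi\,\Gamma(\frac N2)\big)$.
Dividing by $|z|$, we see that
\[
\mathcal E=[\,h_L(\theta)\le\rho Y\,],\qquad\text{where }\ Y:=\frac{\cos\alpha-\beta}{\sqrt{1-\beta^2}\,\sin\alpha}.
\]
Direct computation gives
\[
\sqrt{1+Y^2}=\frac{1-\beta\cos\alpha}{\sqrt{1-\beta^2}\,\sin\alpha},\qquad
\sqrt{1+Y^2}+\beta Y=\frac{\sqrt{1-\beta^2}}{\sin\alpha},\qquad
\frac{dY}{d\alpha}=-\frac{\sqrt{1+Y^2}}{\sin\alpha}.
\]
So $Y$ has density
\[
f(y)=\frac{c_N(1-\beta^2)^{N/2}}{\sqrt{1+y^2}\,\big(\sqrt{1+y^2}+\beta y\big)^N}.
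\]

\begin{claim}\label{cl:density}
For $y>0$, $f(y)=\E[\chi_N\,\psi(y\chi_N)]$.
\end{claim}
\begin{proof}
Take $\chi_N$ and $\chi_{N+1}$ independent. By the duplication formula, for every integer $j\ge0$,
\[
\E(\chi_N\chi_{N+1})^j=2^j\,\frac{\Gamma(\frac{N+j}2)\,\Gamma(\frac{N+j+1}2)}{\Gamma(\frac N2)\,\Gamma(\frac{N+1}2)}=\frac{\Gamma(N+j)}{\Gamma(N)}.
\]
These are the moments of the Gamma law with shape $N$, and they determine it. Hence $\E e^{-t\chi_N\chi_{N+1}}=(1+t)^{-N}$ for $t\ge0$.

The density $f_N(r)$ of $\chi_N$ is proportional to $r^{N-1}e^{-r^2/2}$, and $rf_N(r)=\sqrt{2\pi}\,c_Nf_{N+1}(r)$. Therefore
\begin{align*}
\frac{\E[\chi_N\psi(y\chi_N)]}{c_N(1-\beta^2)^{N/2}}
&=\int_0^\infty e^{-y^2r^2/2}\;\E\big[e^{-\beta yr\chi_N}\big]\,f_{N+1}(r)\,dr\\
&=(1+y^2)^{-(N+1)/2}\;\E\exp\Big(-\frac{\beta y}{\sqrt{1+y^2}}\,\chi_N\chi_{N+1}\Big)\\
&=(1+y^2)^{-(N+1)/2}\Big(1+\frac{\beta y}{\sqrt{1+y^2}}\Big)^{-N},
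\end{align*}
where the second line uses the substitution $r'=r\sqrt{1+y^2}$. This is the claim.
\end{proof}

Take $\chi_N$ independent of $\theta$, so that $\chi_N\theta$ is a standard Gaussian vector in $w^\perp$. Since $h_L\ge0$, negative values of $Y$ do not contribute. Claim~\ref{cl:density} and the substitution $s=y\chi_N$ give
\[
\prob[\mathcal E]=\int_0^\infty\prob[h_L(\theta)\le\rho y]\;\E[\chi_N\psi(y\chi_N)]\,dy
=\int_0^\infty\psi(s)\,\prob[h_L(\chi_N\theta)\le\rho s]\,ds.\qedhere
\]
\end{proof}

Since $0\le G_L(s)\le s$, integration by parts gives, for every $t>0$,
\begin{equation}\label{eq:parts}
\int_0^\infty\psi(s)F_L(ts)\,ds=\frac1t\int_0^\infty\big(-\psi'(s)\big)\,G_L(ts)\,ds .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Scale so that $\Delta=1$. List the vertices of $K$ as $k$ points, with repetitions if necessary. Then $L$ is the convex hull of $k$ points and has diameter at most $1$. By Fact~\ref{f:jung} and Theorem~\ref{thm:comp}, $G_L\ge G_k$. Apply~\eqref{eq:parts} to both $L$ and $S_k$, and recall that $-\psi'>0$. With Lemmas~\ref{lem:flat} and~\ref{lem:mix}, we obtain
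\[
\Sep(K,a,\tau)\ge\int_0^\infty\psi(s)F_L(\rho s)\,ds\ge\int_0^\infty\psi(s)F_k(\rho s)\,ds .
\]
For the configuration in the statement, both inequalities are equalities.

Conversely, suppose both are equalities. By~\eqref{eq:parts} and continuity, $G_L=G_k$. So the $k$ vertices of $K-b$ project to the vertices of a regular simplex with unit edges and centroid $0$. Since $\Delta=1$, they all have the same component along $w$. That component is $0$, because $0\in K-b$. Thus $K-b=L$, and the separation event is $[\,|a-b|\lambda-h_L(z)\ge\tau|u|\,]$.

It remains to rule out $|a-b|>\delta$. Fix $z$ with $h_L(z)>0$. As $\lambda$ runs over $(0,\infty)$, the ratio $(h_L(z)+\tau|u|)/\lambda$ takes every value in $(\tau,\infty)$. If $|a-b|>\delta$, the open set
\[
\{u:\ \delta\lambda<h_L(z)+\tau|u|<|a-b|\lambda\}
\]
is therefore nonempty. It lies in the separation event and is disjoint from $\mathcal E$, which contradicts equality.
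\end{proof}

\subsection{Explicit Bounds and the Exact Exponent}
Using Jensen's inequality in place of Theorem~\ref{thm:comp} gives closed forms. These hold for all compact convex sets, which we need in Section~\ref{sec:haus}.

\begin{theorem}\label{thm:explicit}
Let $K\subset\R^m$ be nonempty, compact and convex, with $\omega(K)\le\omega$ and $\dist(a,K)\ge\delta$. Then
\[
\Sep(K,a,\tau)\ge\max\left\{\tail\Big(\frac{\omega+\tau\sqrt N}{\rho}\Big),\ \ (1-\beta^2)^N\,\tail\Big(\frac{\omega+\tau\sqrt N}{\delta}\Big)\right\}.
\]
\end{theorem}
\begin{proof}
Jensen's inequality gives $G_L(s)\ge(s-\omega)_+$. So by~\eqref{eq:parts},
\begin{equation}\label{eq:jensen}
\int_0^\infty\psi(s)F_L(ts)\,ds\ge\int_{\omega/t}^\infty\psi(s)\,ds\qquad(t>0).
\end{equation}
We also have, for $s\ge0$,
\begin{equation}\label{eq:elem}
\E e^{-\beta s\chi_N}\ge e^{-\beta s\sqrt N},\qquad 1-\beta^2=(1+\tau^2/\rho^2)^{-1}\ge e^{-\tau^2/\rho^2}.
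\end{equation}
Since $\beta\le\tau/\rho$, these imply $\psi(s)\ge\varphi(s+\tau\sqrt N/\rho)$. The first bound now follows from Lemmas~\ref{lem:flat} and~\ref{lem:mix} and from~\eqref{eq:jensen} with $t=\rho$.

For the second bound, a change of variables shows that $\gamma(tC)\ge t^N\gamma(C)$ for measurable $C\subset\R^N$ and $0<t\le1$. Hence $F_L(\rho s)\ge(1-\beta^2)^{N/2}F_L(\delta s)$. Now use~\eqref{eq:jensen} with $t=\delta$, together with $\psi(s)\ge(1-\beta^2)^{N/2}\varphi(s+\beta\sqrt N)$.
\end{proof}

\begin{corollary}\label{cor:exp}
Let $p(k,m,\delta,\tau)$ be the infimum of $\Sep(K,a,\tau)$ over all polytopes $K\subset\R^m$ with at most $k$ vertices and diameter $1$, and all $a$ with $\dist(a,K)\ge\delta$.
\begin{itemize}
\item[(a)] For all $k,m\ge2$ and $\delta>0$, with $\tau_0$ as in~\eqref{eq:old}, we have $p(k,m,\delta,\tau_0)\ge\frac1{10}k^{-1/\delta^2}$.
\item[(b)] Fix $\delta>0$ and $\kappa\ge0$. If $k\to\infty$ and $m/\ln k\to\infty$, then
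\[
p\big(k,m,\delta,\kappa\sqrt{(\ln k)/m}\big)=k^{-(1+\kappa)^2/(2\delta^2)+o(1)}.
\]
\end{itemize}
\end{corollary}
\begin{proof}
By Fact~\ref{f:jung}, we may take $\omega=\sqrt{\ln k}$ in Theorem~\ref{thm:explicit}.

(a) For $\tau=\tau_0$ we have $\tau\sqrt N\le\frac14\sqrt{\ln k}$ and $\tau^2/\rho^2\le(\ln k)/(16\delta^2m)$. By~\eqref{eq:elem}, $(1-\beta^2)^N\ge k^{-1/(16\delta^2)}$. Since $t\sqrt{2/\pi}\le t^2/10+5/\pi$, Fact~\ref{f:tails} gives $\tail(t)\ge\frac1{10}e^{-3t^2/5}$. The second bound of Theorem~\ref{thm:explicit} is therefore at least
\[
k^{-1/(16\delta^2)}\;\tail\Big(\frac{5\sqrt{\ln k}}{4\delta}\Big)\ge\frac1{10}\,k^{-1/(16\delta^2)}\,k^{-15/(16\delta^2)}.
\]

(b) Here $\tau\to0$, so the first bound of Theorem~\ref{thm:explicit} and Fact~\ref{f:tails} give the lower estimate.

For the upper estimate, fix $\eta\in(0,1)$ and let $d:=\min(m-1,\lceil\ln^2k\rceil)$. Place the polytope $K_0$ of Example~2 in the first $d$ coordinates, and let $a=(0,\dots,0,\delta)$. Let $u'$ consist of the first $d$ coordinates of $u$. By~\eqref{eq:round}, separation with margin $\tau$ implies
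\[
\delta u_m\ge(1-\eta)\sqrt{(\ln k)/d}\;|u'|+\tau|u|.
\]
We have $|u'|\ge(1-\eta)\sqrt d$ and $|u|\ge(1-\eta)\sqrt m$, except with probability $4e^{-c\eta^2d}$. This decays faster than every power of $k$. Outside the exceptional event, separation forces $\delta u_m\ge(1-\eta)^2(1+\kappa)\sqrt{\ln k}$, which has probability at most $k^{-(1-\eta)^4(1+\kappa)^2/(2\delta^2)}$. Since $\eta$ is arbitrary, the result follows.
\end{proof}

\section{From $\rsh$ to Tight Query Bounds}\label{sec:haus}
We first analyze Random Probes.

\begin{theorem}\label{thm:upper}
Let $K\subset\R^d$, $d\ge2$, be a polytope with at most $k$ vertices, given by an $\opto_\varepsilon(K)$ oracle. Let $\delta\le1$ and $\eta>0$ satisfy $\delta_0:=\delta-\varepsilon-\eta>2\varepsilon$. Put
\[
q:=\tail\left(\frac{\sqrt{\ln k}+2\varepsilon\sqrt d}{\sqrt{\delta_0^2-4\varepsilon^2}}\right),\qquad T:=\lceil4/\eta^2\rceil .
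\]
Let $P$ be the set of answers to $T\lceil q^{-1}\ln(100kT)\rceil$ independent uniform queries. Then $\Haus(\CH(P),K)\le\delta\Delta(K)$ with probability at least $0.99$.
\end{theorem}

For fixed $\delta$ and $\kappa$, with $d/\ln k\to\infty$ and $\varepsilon=\kappa\sqrt{(\ln k)/d}$, the choice $\eta=1/\ln k$ gives $k^{(1+2\kappa)^2/(2\delta^2)+o(1)}$ queries.

\begin{proof}
Scale so that $\Delta(K)=1$. Every point of $\CH(P)$ is within $\varepsilon$ of $K$. So it suffices to show that each vertex $v$ is within $\delta$ of $\CH(P)$.

\begin{claim}\label{cl:probe}
Fix a unit vector $w$. With probability at least $q$ over a uniform query $u$, every valid answer $x$ satisfies $w\cdot(v-x)\le\delta_0+\varepsilon$.
\end{claim}
\begin{proof}
Let $K':=\{y\in K:w\cdot(v-y)\ge\delta_0\}$. A valid answer $x$ is within $\varepsilon$ of some $y\in K$, and then $u\cdot y\ge u\cdot v-2\varepsilon$. It is enough to show that $y\notin K'$, so we may assume $K'$ is nonempty.

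We have $\dist(v,K')\ge\delta_0$ and $\omega(K')\le\sqrt{\ln k}$. Apply Theorem~\ref{thm:explicit} and let $\tau\downarrow2\varepsilon$. With probability at least $q$, we get $h_{K'}(u)<u\cdot v-2\varepsilon$, and hence $y\notin K'$.
\end{proof}

Split the queries into $T$ blocks of equal size. For the analysis, we select one answer $x_j$ from block $j$, and write $r_j:=\sum_{i\le j}(v-x_i)$. Condition on the first $j$ blocks, and apply Claim~\ref{cl:probe} with a unit vector $w$ such that $r_j=|r_j|w$. Except with probability $1/(100kT)$, block $j+1$ contains an answer $x_{j+1}$ with $r_j\cdot(v-x_{j+1})\le(\delta_0+\varepsilon)|r_j|$. Since $|v-x_{j+1}|\le2$,
\[
|r_{j+1}|^2\le(|r_j|+\delta_0+\varepsilon)^2+4 .
\]
By induction, $|r_j|\le j(\delta_0+\varepsilon)+2\sqrt j$. So the average of $x_1,\dots,x_T$ is within $\delta_0+\varepsilon+2/\sqrt T\le\delta$ of $v$. A union bound over blocks and vertices completes the proof.
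\end{proof}

The matching lower bound includes exact oracles, which correspond to $\kappa=0$.

\begin{theorem}\label{thm:lower}
Fix $0<\delta<1/\sqrt2$, $\kappa\ge0$ and $C>0$. Let $k\to\infty$ with $d/\ln k\to\infty$ and $d=k^{o(1)}$, and let $\varepsilon=\kappa\sqrt{(\ln k)/d}$. Consider a randomized adaptive algorithm that makes at most $Q$ queries and outputs a set $P$ of at most $k^C$ points. Suppose that for every polytope $K\subset\R^d$ with at most $k$ vertices and every $\opto_\varepsilon(K)$ oracle, it achieves $\Haus(\CH(P),K)\le\delta\Delta(K)$ with probability at least $1/2$. Then
\[
Q\ge k^{(1+2\kappa)^2/(2\delta^2)-o(1)}.
\]
\end{theorem}
\begin{proof}
Fix $\eta\in(0,1)$ and $\delta'\in(\delta,1/\sqrt2)$. Let $K_0$ be as in Example~2, and put $r:=(1-\eta)\sqrt{(\ln k)/d}$. The hidden polytope is $K_\theta:=\CH(K_0\cup\{\delta'\theta\})$, where $\theta$ is a uniform unit vector.

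Let $x_0(u):=y_0(u)+\varepsilon u$, where $y_0(u)$ maximizes $u\cdot y$ over $K_0$. The oracle for $K_\theta$ returns $x_0(u)$ whenever that is a valid answer, and an exact maximizer otherwise.

Fix the coins of the algorithm, and run it with the answers $x_0(\cdot)$. This produces at most $Q$ queries $u_i$ and an output $P$, none of which depends on $\theta$. Consider three events:
\begin{itemize}
\item[$\mathcal E_1$:] $\Delta(K_\theta)=1$.
\item[$\mathcal E_2$:] $\theta\cdot x<\delta'-\delta$ for all $x\in P$ with $|x|\le2$.
\item[$\mathcal E_3$:] $\delta'\theta\cdot u_i\le r+2\varepsilon$ for all $i$.
\end{itemize}
Since $d/\ln k\to\infty$, Fact~\ref{f:tails} shows that, with probability $1-o(1)$, the vector $\theta$ has inner product $o(1)$ with each of any $k^{O(1)}$ fixed vectors of length at most $2$. This gives $\mathcal E_2$. It also gives $\mathcal E_1$, because each vertex $\zeta$ of $K_0$ then has $|\zeta-\delta'\theta|^2\le\frac12+\delta'^2+o(1)<1$. By the same fact,
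\[
\prob[\neg\mathcal E_3]\le Q\,k^{-(1-\eta+2\kappa)^2/(2\delta'^2)}.
\]

Suppose all three events occur. Since $h_{K_0}(u_i)\ge r$, we have $u_i\cdot x_0(u_i)=h_{K_0}(u_i)+\varepsilon\ge h_{K_\theta}(u_i)-\varepsilon$. So each $x_0(u_i)$ is valid for $K_\theta$, and the algorithm outputs $P$. If $P$ were correct, all its points would have length at most $2$, and one of them would satisfy $\theta\cdot x\ge\delta'-\delta$. This contradicts $\mathcal E_2$.

Averaging over the coins, we get $\frac12\le o(1)+Qk^{-(1-\eta+2\kappa)^2/(2\delta'^2)}$. Now let $\eta\downarrow0$ and $\delta'\downarrow\delta$.
\end{proof}

\section{Learning Latent Polytopes by Convex Programming}\label{sec:lkp}
We use the notation of Section~\ref{sec:introlkp}. As in~\cite{BKK}, we treat explicit convex programs as solved exactly. The constants for vertex recovery leave room for approximate solutions.

\begin{theorem}\label{thm:lkp}
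Consider an $\lkp$ instance with $k\ge2$ that satisfies~\eqref{eq:cluster}.
\begin{itemize}
\item[(a)] Given $\bA$ and $w_0$, one semidefinite program of polynomial size yields a set $W$ of at most $n$ points with $\Haus(\CH(W),K)\le3\sigma_0/\sqrt{w_0}$.
\item[(b)] Suppose also that $K$ is $\delta$-well-separated, that $0<\eta\le\delta/5$, and that
\begin{equation}\label{eq:noise}
\sigma_0\le\tfrac1{100}\,\eta\,\delta\,\Delta(K)\sqrt{w_0}.
\end{equation}
Given $\delta$ and $\eta$, at most $n$ further programs yield a set of exactly $k$ points, one within $\eta\Delta(K)$ of each vertex of $K$.
\end{itemize}
\end{theorem}

The algorithm needs neither $k$ nor $\sigma_0$. By Example~3, no algorithm can achieve (b) if the constant $1/100$ in~\eqref{eq:noise} is replaced by $8$.

\subsection{From Data to a Hausdorff Approximation}
Let $\mathcal X:=\{x\in\R^n:\ 0\le x_j\le1/(w_0n),\ \sum_jx_j=1\}$.

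\begin{framed}
\noindent{\bf Denoising Algorithm}

Minimize $\sigma$ over $\sigma\ge0$, $\bW\in\R^{d\times n}$ and $x^{(1)},\dots,x^{(n)}\in\mathcal X$, subject to
\[
\|\bA-\bW\|\le\sigma\sqrt n,\qquad|W_{\cdot,j}-\bA x^{(j)}|\le2\sigma/\sqrt{w_0}\quad\text{for all }j.
\]

Return the set $W$ of columns of $\bW$.
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:lkp}(a)]
Put $r:=\sigma_0/\sqrt{w_0}$. Every $x\in\mathcal X$ has $|x|^2\le1/(w_0n)$, so
\begin{equation}\label{eq:smooth}
|\bA x-\bP x|\le r .
\end{equation}
For a vertex $v$, let $x_v\in\mathcal X$ be the uniform distribution on $C_v$. Then $|\bP x_v-v|\le r$, and hence $|\bA x_v-v|\le2r$.

Write $P_{\cdot,j}$ as a convex combination $\sum_v\lambda_vv$ of the vertices, and set $x^{(j)}:=\sum_v\lambda_vx_v$. Then $|P_{\cdot,j}-\bA x^{(j)}|\le2r$. So $\bW=\bP$ is feasible with $\sigma=\sigma_0$, and an optimal solution has $\sigma\le\sigma_0$.

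Consider an optimal solution. By~\eqref{eq:smooth}, each column $W_{\cdot,j}$ is within $3r$ of $\bP x^{(j)}\in K$. In the other direction, $\|\bW-\bP\|\le2\sigma_0\sqrt n$ gives $|\bW x_v-\bP x_v|\le2r$. So each vertex $v$ is within $3r$ of $\bW x_v\in\CH(W)$.
\end{proof}

\subsection{From a Hausdorff Approximation to the Vertices}
A point near a vertex can only be an average of points that are mostly near that vertex. The following algorithm tests for this property. For a probability distribution $\mu$ on $W$, write $\bar\mu:=\sum_x\mu_xx$.

\begin{framed}
\noindent{\bf Pruning Algorithm}
\begin{enumerate}
\item Let $D:=\Delta(W)$ and $\xi:=\eta\delta D/20$.
\item For each $w\in W$, compute $s(w):=\max\big\{\sum_x\mu_x|x-w|:\ |\bar\mu-w|\le2\xi\big\}$.
\item Keep the points with $s(w)\le\eta D/2$.
\item Return a maximal set of kept points whose pairwise distances exceed $\delta D/2$.
\end{enumerate}
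\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:lkp}(b)]
Scale so that $\Delta(K)=1$, and note that $\delta\le1$. By part (a), $\Haus(\CH(W),K)\le\eta\delta/25$. Hence
\[
0.98\le D\le1.02,\qquad\Haus(\CH(W),K)\le\xi,\qquad\xi/\delta\le0.051\,\eta .
\]

Fix a vertex $v$. By well-separatedness, there is a unit vector $n_v$ with $n_v\cdot(v-v')\ge\delta\ge\delta|v-v'|$ for every other vertex $v'$. By convexity, $\delta|v-y|\le n_v\cdot(v-y)$ for all $y\in K$. Every point of $W$ is within $\xi$ of $K$, so every distribution $\mu$ on $W$ satisfies
\begin{equation}\label{eq:cone}
\delta\sum_x\mu_x|x-v|\le n_v\cdot(v-\bar\mu)+2\xi .
\end{equation}

\begin{claim}
Every vertex $v$ has a kept point within distance $3\xi/\delta$.
\end{claim}
\begin{proof}
Let $w$ maximize $n_v\cdot x$ over $x\in W$. Then $n_v\cdot(v-w)\le\xi$, so~\eqref{eq:cone} gives $|w-v|\le3\xi/\delta$. If $|\bar\mu-w|\le2\xi$, then~\eqref{eq:cone} gives $\sum_x\mu_x|x-v|\le5\xi/\delta$. Hence $s(w)\le8\xi/\delta<\eta D/2$.
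\end{proof}

\begin{claim}
Every kept point $w$ is within $0.7\eta$ of some vertex.
\end{claim}
\begin{proof}
For each vertex $v$, choose $\mu^v$ with $|\bar\mu^v-v|\le\xi$. By~\eqref{eq:cone}, $\sum_x\mu^v_x|x-v|\le3\xi/\delta$. The point $w$ is within $\xi$ of a convex combination $\sum_v\lambda_vv$. So $\mu:=\sum_v\lambda_v\mu^v$ is feasible in Step~2, and
\[
s(w)\ge\sum_v\lambda_v\sum_x\mu^v_x|x-w|\ge\min_v|v-w|-3\xi/\delta .
\]
Thus $\min_v|v-w|\le0.51\eta+0.153\eta<0.7\eta$.
\end{proof}

Distinct vertices are at least $\delta$ apart, and $\eta\le\delta/5$. So the kept points form $k$ nonempty groups, one for each vertex. Distances are at most $0.28\delta$ within a group and at least $0.72\delta$ between groups. Step~4 therefore selects exactly one point from each group.
\end{proof}

\section{Open Problems}\label{sec:open}
\begin{itemize}
\item[(i)] For $m<k$, the bound in Theorem~\ref{thm:main} is valid but not attained. Corollary~\ref{cor:exp} gives the right exponent when $m/\ln k\to\infty$. What is the exponent when $m$ is a constant multiple of $\ln k$?
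\item[(ii)] Theorem~\ref{thm:lower} assumes $d=k^{o(1)}$. When $d$ is much larger than $k$, can adaptive queries improve the dependence of the exponent on the oracle error?
\item[(iii)] Can the guarantee of Theorem~\ref{thm:lkp} be achieved in nearly linear time?
\end{itemize}

\appendix
\section*{Appendix: Three Examples}
We first show that Theorem~\ref{thm:comp} cannot be strengthened to $F_L\ge F_k$.

\medskip\noindent
{\bf Example 1:} Let $k=2$ and $L=[0,1]$. Then $1-F_L(1)=\tail(1)>0.15$, while $1-F_2(1)=2\tail(2)<0.05$.

\medskip
The lower bounds of Corollary~\ref{cor:exp}(b) and Theorem~\ref{thm:lower} on the exponent use a polytope that contains a large ball. It comes from the standard Gaussian construction.

\medskip\noindent
{\bf Example 2:} Fix $\eta\in(0,1)$, and let $d/\ln k\to\infty$ with $d=k^{o(1)}$. For large $k$, there is a polytope $K_0\subset\R^d$ with at most $k-1$ vertices and diameter $1$ such that
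\begin{equation}\label{eq:round}
(1-\eta)\sqrt{(\ln k)/d}\;B_d\ \subseteq\ K_0\ \subseteq\ \big(1/\sqrt2+o(1)\big)B_d .
\end{equation}
To see this, let $\zeta_i:=g_i/\sqrt{2d}$ for independent standard Gaussian vectors $g_1,\dots,g_{k-1}$. By Fact~\ref{f:tails} and a union bound, with probability $1-o(1)$ all lengths $|\zeta_i|$ are $1/\sqrt2+o(1)$ and all pairwise distances are $1+o(1)$. For a fixed unit vector $v$ and large $k$,
\[
\prob\Big[\max_iv\cdot\zeta_i\le(1-\tfrac\eta2)\sqrt{(\ln k)/d}\Big]
=\Big(1-\tail\big((1-\tfrac\eta2)\sqrt{2\ln k}\big)\Big)^{k-1}\le\exp(-k^{\eta/2}).
\]
The unit sphere has a $(1/d)$-net with at most $(3d)^d=\exp(k^{o(1)})$ points. So with probability $1-o(1)$, the support function of $\CH(\zeta_1,\dots,\zeta_{k-1})$ exceeds $(1-\frac\eta2)\sqrt{(\ln k)/d}$ on the whole net. This function is $1$-Lipschitz, and $1/d=o(\sqrt{(\ln k)/d})$. Rescaling by $1+o(1)$ to make the diameter $1$ gives~\eqref{eq:round}.

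\medskip
Finally, we show that~\eqref{eq:noise} is necessary up to the constant, regardless of running time.

\medskip\noindent
{\bf Example 3:} Let $\delta\le1/2$ and $0<\eta\le\delta/5$. Let $K_+$ and $K_-$ be the triangles with base vertices $(-\frac12,0)$ and $(\frac12,0)$, and with apex $(2\eta,\delta)$ and $(-2\eta,\delta)$ respectively. Each has diameter $1$ and area $\delta/2$. So all altitudes are at least $\delta$, and both triangles are $\delta$-well-separated.

Let the data consist of these four points, with $n=4$ and $w_0=1/4$. Moving the apex of $K_-$ straight down by $8\eta\delta/(1+4\eta)$ puts it in $K_+$. Hence the data form a valid instance for $K_+$ with $\sigma_0\le8\eta\delta\sqrt{w_0}$. By symmetry, the same data are valid for $K_-$. The four points are pairwise more than $2\eta$ apart, so no set of three points is a correct output for both triangles.

\end{document}
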